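# A Short Proof of the Validity of Projection Inference in Set-Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Summary.** Gafarov, Meier and Montiel Olea (2025) prove that the projection of a reduced-form Wald ellipsoid has asymptotic coverage and robust Bayesian credibility no smaller than $1-\alpha$. They also prove that a calibrated radius makes the robust credibility exactly $1-\alpha$. This note gives self-contained proofs of all three statements. The two inequalities follow from one feasibility argument. The equality follows from a least favorable prior written down as a distribution function on an interval. The construction uses no measurable selection theorem, and the bounds of the identified set need not be attained.

**Keywords:** Set-Identified SVARs, Projection, Robust Bayes, Least Favorable Priors.

## 1. Introduction

A Structural Vector Autoregression (SVAR) is *set-identified* when its restrictions leave several structural parameters compatible with one reduced form. The likelihood cannot distinguish among these parameters, so the data never revise the part of a prior that weighs one against another.

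Gafarov, Meier and Montiel Olea (2025) [henceforth, GMMO] respond with *projection*: they report the range of each impulse response as the reduced form moves over a Wald ellipsoid. Their main result (Theorems 3.1 and 4.1) is that this region has asymptotic frequentist coverage and robust Bayesian credibility of at least $1-\alpha$. Their Theorem 5.1 sharpens the Bayesian inequality to an equality for a calibrated radius.

This note reproves the three theorems under the same numbers. For the first two the gain is small. The original proofs are already close to minimal, and mine is the same classical argument, run once and with one step removed. The substantive simplification concerns the equality. There, a formula for the distribution of one scalar random variable replaces the choice of a worst-case rotation matrix for every reduced form.

Section 2 outlines the argument and its antecedents. Sections 3, 4 and 5 treat coverage, robust credibility and calibration. Section 6 gives two examples, and Section 7 concludes. Appendix A proves the calibration theorem, and Appendix B proves the two classical facts it uses.

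## 2. Overview and Related Literature

### 2.1. Overview

**Feasibility:** The end points of the projection region are the values of optimization problems over structural parameters. Any admissible parameter whose reduced form lies in the ellipsoid is feasible in these problems. Averaging this fact over the data gives coverage, and averaging it over the parameter gives credibility.

**A Least Favorable Prior:** Exact calibration requires a prior that has the given reduced-form marginal and falls outside the region whenever it can. To build one, run through the admissible parameters along a path, beginning with those whose responses lie outside the region. Give each initial segment of the path the prior mass of the reduced forms it has visited. A sum over disjoint intervals shows that the marginal is correct.

### 2.2. Related Literature

a) The projection argument goes back to Scheffé (1953) and Dufour (1990). For calibration, GMMO take rotation matrices that attain each upper and lower bound. They locate the first violated bound of each kind and define a conditional prior in three cases. That proof presumes that the optimizers exist, which can fail (Section 6), and it does not check that they can be chosen measurably. It uses less measure theory than mine only because it leaves these points open. My claim of simplicity is relative to proofs that settle them.

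b) The identity behind calibration, that the lowest posterior probability of a set is the posterior probability that it contains the identified set, is Theorem 1 of Giacomini and Kitagawa (2021) [GK]. It has roots in Dempster (1967); see also Miranda, Couso and Gil (2003). The idea that the worst prior leaves the set whenever possible comes from this literature. GK assume closed identified sets and obtain that prior from selection theorems for random closed sets. Salako and Muhammad (2026) treat an interval-identified case by discretization. The proof below needs no closedness, selection theorem or approximation.

c) Without closedness, the standard route combines the Jankov–von Neumann selection theorem with Lusin's theorem that analytic sets are measurable (Kechris, 1995, Theorems 18.1 and 21.10). Another route uses Choquet's capacitability theorem (El Karoui and Tan, 2013). I use none of these theorems, but I borrow three ideas from that area:

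- Tracing a set with a one-sidedly continuous function is due to Sierpiński (1927).
- Giving priority to the first point visited is the idea of von Neumann (1949).
- Outer probability is a standard tool in proofs of section theorems; see Theodorakopoulos (2023).

The shortcut here is to write down the *distribution* of the first visit and verify its marginal directly. Neither the first visit nor the visited sets then have to be shown measurable. I know of no earlier source for this step.

## 3. Model, Assumptions, and Frequentist Coverage

### 3.1. Model

Consider the $n$-variable SVAR
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+B\varepsilon_t,$$
where the shocks are i.i.d. with mean zero and identity covariance matrix. Write $A=(A_1,\dots,A_p)$ and $\theta=(A,B)$. The reduced form of $\theta$ is
$$m(\theta)\equiv(\operatorname{vec}(A)',\operatorname{vech}(BB')')'\in\mathbb R^d,$$
and $\mu$ denotes a generic value of it.

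The object of interest is a vector $\lambda=(\lambda_1,\dots,\lambda_H)$ of impulse responses,
$$\lambda_h(\theta)\equiv e_{i_h}'C_{k_h}(A)Be_{j_h}.$$
Here $C_0=\mathbb I_n$ and $C_k(A)=\sum_{l=1}^{\min(k,p)}C_{k-l}(A)A_l$. The proofs use no property of $m$ and $\lambda$ other than continuity.

**Definition 3.1 (Identified Set and Bounds).** Given restrictions $\mathcal R(\mu)\subseteq\mathbb R^{n\times n}$, the *admissible set* and the *identified set* are
$$\Theta\equiv\{\theta: B\in\mathcal R(m(\theta))\},\qquad \mathcal I(\mu)\equiv\{\lambda(\theta):\theta\in\Theta,\ m(\theta)=\mu\}.$$
The *bounds* $\underline v_h(\mu)$ and $\overline v_h(\mu)$ are the infimum and supremum of the $h$-th coordinate over $\mathcal I(\mu)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

### 3.2. Assumption on the reduced form

Fix $\alpha\in(0,1)$. Let $\widehat\mu_T$ be the least squares estimator and $\widehat\Omega_T$ an estimator of its asymptotic variance. The Wald ellipsoid is
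$$W_T(1-\alpha)\equiv\{\mu: T(\widehat\mu_T-\mu)'\widehat\Omega_T^{-1}(\widehat\mu_T-\mu)\le\chi^2_{d,1-\alpha}\}.$$
Let $\mathcal P$ be a class of data generating processes, and let $\mu(P)$ be the reduced form under $P$. GMMO's frequentist assumption is the following.

**Assumption 3.1.** $\ \liminf_{T\to\infty}\inf_{P\in\mathcal P}P\big(\mu(P)\in W_T(1-\alpha)\big)\ge1-\alpha.$

### 3.3. Coverage of the projection region

The projection region is
$$CS_T(1-\alpha)\equiv\prod_{h=1}^H\Big[\inf_{\mu\in W_T(1-\alpha)}\underline v_h(\mu),\ \sup_{\mu\in W_T(1-\alpha)}\overline v_h(\mu)\Big].$$
Its $h$-th side runs from the infimum to the supremum of $\lambda_h$ over $\{\theta\in\Theta:m(\theta)\in W_T(1-\alpha)\}$. GMMO use this description for computation. It also gives, with no reference to the bounds,
$$\theta\in\Theta\ \text{ and }\ m(\theta)\in W_T(1-\alpha)\quad\Longrightarrow\quad\lambda(\theta)\in CS_T(1-\alpha).\tag{3.1}$$

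**Theorem 3.1 (Frequentist Coverage).** *Under Assumption 3.1,*
$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{v\in\mathcal I(\mu(P))}P\big(v\in CS_T(1-\alpha)\big)\ge1-\alpha.$$

*Proof.* By (3.1), the event in Assumption 3.1 implies $\mathcal I(\mu(P))\subseteq CS_T(1-\alpha)$. ∎

The region therefore covers the whole identified set as well. The restrictions are arbitrary. If a coverage event is not measurable, the bound holds for its inner probability.

## 4. Robust Credibility of Projection

**Priors and Posteriors:** Let $f(Y\mid\mu)$ be the Gaussian likelihood of $Y=(Y_1,\dots,Y_T)$. A prior is a probability measure on $\Theta$. Fix a prior and let $\pi$ be the distribution it induces on $m(\theta)$. Let $\mathcal P(\pi)$ be the class of all priors that induce $\pi$.

For $P^*\in\mathcal P(\pi)$, the posterior is
$$P^*(S\mid Y)=\frac{\int_S f(Y\mid m(\theta))\,dP^*(\theta)}{\int f(Y\mid\mu)\,d\pi(\mu)},$$
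defined whenever the denominator is positive and finite. Prior null sets are thus posterior null sets. Moreover, all priors in the class share one reduced-form posterior:
$$P^*(m(\theta)\in E\mid Y)=\pi(E\mid Y).\tag{4.1}$$

The *robust credibility* of a region $\mathcal C$ is
$$RC(\mathcal C\mid Y)\equiv\inf_{P^*\in\mathcal P(\pi)}P^*(\lambda(\theta)\in\mathcal C\mid Y).$$
GMMO's Bayesian assumption is the following.

**Assumption 4.1.** When $Y\sim f(\cdot\mid\mu_0)$, $\ \pi(W_T(1-\alpha)\mid Y)=1-\alpha+o_p(1)$.

**Theorem 4.1 (Asymptotic Robust Credibility).** *Under Assumption 4.1, when $Y\sim f(\cdot\mid\mu_0)$,*
$$RC(CS_T(1-\alpha)\mid Y)\ge1-\alpha+o_p(1).$$

*Proof.* By (3.1) and (4.1), every prior in $\mathcal P(\pi)$ gives the region posterior probability at least $\pi(W_T(1-\alpha)\mid Y)$. ∎

## 5. Exact Credibility of Calibrated Projection

GMMO leave measurability implicit. In this section I take $\Theta$ to be a Borel set, so that "the restrictions hold" is an event. This allows any countable list of equalities and weak or strict inequalities between Borel functions of $(B,\mu)$. In particular, it allows every type of restriction in their Table 1. A remark in Appendix A shows that this convention loses no case covered by their proof.

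**Theorem 5.1 (Calibration).** *Suppose that, for each data realization $Y$, the nominal level $1-\alpha^*(Y)$ satisfies*
$$\pi\Big(\prod_{h=1}^H[\underline v_h(\mu),\overline v_h(\mu)]\subseteq CS_T(1-\alpha^*(Y))\ \Big|\ Y\Big)=1-\alpha.$$
*Then, for each $Y$,*
$$RC\big(CS_T(1-\alpha^*(Y))\mid Y\big)=1-\alpha.$$

*Proof.* See Appendix A. ∎

**The Least Favorable Prior:** The proof shows that the infimum defining $RC$ is attained by the following prior. Fix $Y$ and let
$$Z\equiv\{\theta\in\Theta:\lambda(\theta)\notin CS_T(1-\alpha^*(Y))\}.$$
For any $S\subseteq\mathbb R^d$, let $\pi^\circ(S)\equiv\inf\{\pi(E):E\supseteq S,\ E\text{ Borel}\}$ be its outer probability.

1. Take a right-continuous path $\gamma$ from $[0,2)$ onto $\Theta$ with $\gamma([0,1))=Z$.
2. Let $S_t\equiv m(\gamma([0,t)))$ be the set of reduced forms visited before time $t$. Draw $\tau\in[0,2)$ with
$$\Pr(\tau<t)=\pi^\circ(S_t),\qquad 0\le t\le2.\tag{5.1}$$
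3. Let $P^{**}$ be the distribution of $\gamma(\tau)$.

## 6. Illustrative Examples

**A Finite Model:** Let $\Theta=\{\theta_1,\theta_2,\theta_3\}$, with $m(\theta_1)=m(\theta_2)=\mu_1$ and $m(\theta_3)=\mu_2\neq\mu_1$. Suppose $Z=\{\theta_1\}$. Let the path equal $\theta_1$ on $[0,1)$, $\theta_2$ on $[1,3/2)$ and $\theta_3$ on $[3/2,2)$.

Formula (5.1) gives $\theta_1$ the mass $\pi(\{\mu_1\})$. It gives $\theta_2$ nothing, because its reduced form has already been visited, and it gives $\theta_3$ the mass $\pi(\{\mu_2\})$. The marginal is $\pi$, and $Z$ receives as much mass as that marginal permits.

**An Elasticity Bound:** Let $n=2$ and let $(b_1,b_2)'$ be the first column of $B$. Impose $b_1\ge0$ and $b_2/b_1\ge0.27$, where the ratio requires $b_1\ne0$. Write $BB'=(\sigma_{ij})$, assumed positive definite, and let $s=(\sigma_{22}-\sigma_{12}^2/\sigma_{11})^{1/2}$. The columns with $b_1>0$ are
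$$b_1=\sqrt{\sigma_{11}}\cos\phi,\qquad b_2=\frac{\sigma_{12}}{\sqrt{\sigma_{11}}}\cos\phi+s\sin\phi,\qquad\cos\phi>0.$$

If $\sigma_{12}\le0$, then $b_2<s$. As $\sin\phi\to1$, however, $b_2\to s$ and $b_2/b_1\to\infty$. The upper bound for $b_2$ is therefore $s$, and no admissible matrix attains it. The optimizer in GMMO's proof does not exist, and the identified set is not closed. The construction in Section 5 applies unchanged. (GMMO's empirical application uses weak linear inequalities and is unaffected.)

## 7. Conclusion

The coverage and the robust credibility of projection both follow from the implication (3.1). Exact calibration needs one more object, the prior defined by (5.1). That prior is built in the same way for any number of horizons, variables and shocks, and for any Borel restrictions.

## Appendix A. Proof of Theorem 5.1

Fix $Y$. The calibrated region is a product of closed intervals. It therefore contains $\prod_h[\underline v_h(\mu),\overline v_h(\mu)]$ if and only if it contains $\mathcal I(\mu)$, that is, if and only if $\mu\notin m(Z)$. So the hypothesis reads $\pi(m(Z)\mid Y)=\alpha$.

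By (4.1), every prior in $\mathcal P(\pi)$ then satisfies $P^*(Z\mid Y)\le\alpha$. It remains to show that $P^{**}$ is a prior in this class and attains the bound.

**The prior is well defined.** The set $Z$ is Borel, and it is non-empty because $\alpha>0$. Lemma B.2 gives paths through $Z$ and through $\Theta$, and $\gamma$ runs one after the other. Being right-continuous, $\gamma$ is Borel measurable.

The function $G(t)\equiv\pi^\circ(S_t)$ is non-decreasing, and it is left-continuous by Lemma B.1(iii). Also $G(0)=0$, and $G(2)=\pi^\circ(m(\Theta))=1$ because $\pi$ is induced by a prior on $\Theta$. So (5.1) defines a distribution on $[0,2)$.

**Its marginal is $\pi$.** Let $U\subseteq\mathbb R^d$ be open, and let $J\equiv\{t:m(\gamma(t))\in U\}$. By right-continuity, each $t\in J$ begins an interval $[t,t+\epsilon)\subseteq J$. The components of $J$ are thus countably many intervals of the form $[s,t)$ or $(s,t)$. Splitting those of the second form, write $J$ as a countable disjoint union of intervals $[s_i,t_i)$.

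By Lemma B.1(ii), $G(t)=\pi^\circ(S_t\cap U)+\pi^\circ(S_t\setminus U)$. During $[s_i,t_i)$ only reduced forms in $U$ are visited, so the second term is the same at $s_i$ and at $t_i$. Hence
$$P^{**}(m(\theta)\in U)=\sum_i\big[G(t_i)-G(s_i)\big]=\sum_i\big[\pi^\circ(S_{t_i}\cap U)-\pi^\circ(S_{s_i}\cap U)\big]\le\pi(U).$$
The last step adds increments, over disjoint intervals, of a non-decreasing function with values in $[0,\pi(U)]$.

Outer regularity of $\pi$ extends the inequality to all Borel sets, and taking complements turns it into an equality. Thus $P^{**}\in\mathcal P(\pi)$.

**It attains the bound.** By Lemma B.1(i), there is a Borel set $E\supseteq m(Z)=S_1$ with $\pi(E)=G(1)$. Then $Z\subseteq\{\theta:m(\theta)\in E\}$, while
$$P^{**}(Z)\ge\Pr(\tau<1)=\pi(E)=P^{**}(m(\theta)\in E).$$
The two events differ by a prior null set, and hence by a posterior null set. By (4.1),
$$P^{**}(Z\mid Y)=\pi(E\mid Y)\ge\pi(m(Z)\mid Y)=\alpha.\qquad∎$$

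**Remark.** Suppose $\Theta$ is not Borel, but GMMO's optimizers exist and are measurable, as their proof requires. Then there are Borel maps $g_1,\dots,g_{2H}$ into $\Theta$, defined on a Borel set $M$ with $\pi(M)=1$, that satisfy $m(g_j(\mu))=\mu$ and attain the bounds. The set
$$\Theta_0\equiv\{\theta:m(\theta)\in M\text{ and }\theta=g_j(m(\theta))\text{ for some }j\}\subseteq\Theta$$
is Borel and has the same bounds as $\Theta$ on $M$. Constructing $P^{**}$ on $\Theta_0$, with the calibrated region held fixed, proves the theorem in this case too.

## Appendix B. Two Classical Facts

Neither lemma is new. The proofs are included to keep the note self-contained.

**Lemma B.1 (Outer Probability).** *Let $S\subseteq\mathbb R^d$.*

*(i) $S$ has a hull, meaning a Borel set $E\supseteq S$ with $\pi(E)=\pi^\circ(S)$.*

*(ii) If $U$ is Borel, then $\pi^\circ(S)=\pi^\circ(S\cap U)+\pi^\circ(S\setminus U)$.*

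*(iii) If $D_k\uparrow S$, then $\pi^\circ(D_k)\uparrow\pi^\circ(S)$.*

*Proof.* (i) Intersect a minimizing sequence of Borel supersets.

(ii) Splitting a hull of $S$ along $U$ gives "$\ge$". Taking the union of hulls of the two pieces gives "$\le$".

(iii) Let $E_k$ be a hull of $D_k$. Then $\bigcap_{j\ge k}E_j$ is also a hull of $D_k$, and these sets increase to a Borel superset of $S$. ∎

**Lemma B.2 (Paths).** *Every non-empty Borel set $S\subseteq\mathbb R^q$ is the range of a right-continuous function on $[0,1)$.*

*Proof.* Let $\mathcal N$ be the space of sequences $a=(a_1,a_2,\dots)$ of non-negative integers, with the product topology. Rearranging entries identifies any finite or countable power of $\mathcal N$ with $\mathcal N$. Call a subset of $\mathbb R^q$ *coded* if it equals $\varphi(K)$ for some closed $K\subseteq\mathcal N$ and some continuous $\varphi:K\to\mathbb R^q$.

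*Borel sets are coded.* The map $a\mapsto a_1-a_2+\sum_{k\ge1}2^{-k}\min(a_{k+2},1)$ is continuous from $\mathcal N$ onto $\mathbb R$. So $\mathbb R^q$ is coded and, by restriction to preimages, so is every closed set.

Given coded sets $\varphi_k(K_k)$, their union is coded by $(k,a)\mapsto\varphi_k(a)$ on $\{(k,a):a\in K_k\}$. Their intersection is coded by $\varphi_1(a^1)$ on the closed set
$$\Big\{(a^1,a^2,\dots)\in\prod_kK_k:\ \varphi_1(a^1)=\varphi_2(a^2)=\cdots\Big\}.$$
Open sets are coded because they are countable unions of closed sets. The coded sets with coded complements therefore form a $\sigma$-algebra that contains every Borel set.

*From a code to a path.* Write $S=\varphi(K)$. Define $r:\mathcal N\to K$ one entry at a time. Keep the next entry if the resulting finite word begins some element of $K$, and otherwise replace it by the smallest integer for which it does. Since $K$ is closed and non-empty, $r$ takes values in $K$. It fixes every point of $K$. It is continuous because its first $k$ entries depend only on $a_1,\dots,a_k$.

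For $t\in[0,1)$, take the binary expansion with infinitely many zeros. Let $a_k(t)$ be the length of the run of ones immediately before the $k$-th zero. The map $t\mapsto a(t)$ is onto $\mathcal N$. It is right-continuous because the first $j$ binary digits are constant on each interval $[i2^{-j},(i+1)2^{-j})$. The required function is $t\mapsto\varphi(r(a(t)))$. ∎
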